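# How Far Is Pareto Stationarity from Pareto Optimality in Multi-Objective Reinforcement Learning? An Exact Law for Objective-Specific Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent actor-critic methods for multi-objective reinforcement learning (MORL) give each objective its own discount factor and explore the Pareto-stationarity front in place of the Pareto front. We determine how far apart the two fronts can be for tabular policies. Normalize returns to $[0,1]$, and let the effective horizons $1/(1-\gamma_i)$ differ by at most $\Delta$ steps. For long horizons and a large number $n$ of states, the largest amount by which all objectives can be improved at a Pareto-stationary policy is
$$(1+o(1))\min\Big\{\frac{\tau}{4},\frac{\tau}{2+\tau}\Big\},$$
where $\tau=\Delta\ln n$ for a uniform initial distribution and $\tau=\Delta n$ for an arbitrary one. We also find the interpolation between these cases, and the sharp bound at every return level. The worst case occurs at local minimizers of the weighted-Chebyshev scalarization. In contrast, if all objectives share one state weighting in the stationarity condition, the resulting policies approximate the whole Pareto front to within the *relative* difference of the horizons. This is optimal up to a constant factor.

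## I. Introduction

The objectives of a decision-maker often have different time scales. A recommender system, for example, may value clicks over a shorter period than watch time. The MORL model of Zhou et al. [1] and Hairi et al. [2] allows for this by giving objective $i$ a discount factor $\gamma_i$, and it asks one stationary policy to serve all objectives.

The resulting problem is non-convex. Hairi et al. [2] therefore introduce the *Pareto-stationarity front* (PSF), the set of returns of policies with no common ascent direction. They explore it with a weighted-Chebyshev (WC) actor-critic method, MOCHA, and observe that the PSF contains the Pareto front. This raises the converse question: **how far below the Pareto front can the PSF lie?**

With a common discount factor and tabular policies, the answer is zero, by gradient domination [3], [4]. Now let the horizons range from $H$ to $H+\Delta$. Every normalized return is within $\Delta/H$ of its common-discount counterpart, so one might expect an answer of order $\Delta/H$.

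We show that the absolute difference $\Delta$ is what matters. With a uniform initial distribution, a difference of $1/\ln n$ of a single step allows a loss of $1/4-o(1)$ in every objective. A difference of one step allows a loss of $1-o(1)$. Both statements hold however large $H$ is.

The reason is that the policy gradient of each objective weights states by its own discounted visitation measure. States visited early and states visited late therefore trade the objectives at slightly different exchange rates. A Pareto-stationary policy can decline an unfavorable trade at each of two such states, although alternating between the two trades would benefit every objective. The profit per step is small, but it is collected for $H$ steps.

**Main Challenges:** First, exchange rates are *ratios* of visitation measures, so total-variation estimates do not control them. We need a sharp entrywise bound that holds for every Markov chain. Second, the profit compounds, so adding up one-step errors gives the wrong answer for large $\tau$. We use a nonlinear comparison function instead. Third, a matching example must create extreme exchange rates, exploit them at every step, and remain stationary at every state.

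## II. Related Work

Finite-time guarantees for Pareto stationarity with objective-specific discounts are given in [1], [2], building on multiple-gradient descent [5]. They do not bound the distance to the Pareto front. Global guarantees for Chebyshev and other concave scalarizations, such as [6], [7], use a single horizon for all objectives.

For sums of differently discounted rewards, Feinberg and Shwartz [8] showed that stationary policies need not be nearly optimal; see also [9], [10]. Bahmani et al. [11] proved that optimizing over stationary policies is NP-hard. Their reduction uses short and long paths to separate two discount factors, and our construction uses this idea too. Gains from trade between players of unequal patience appear in [12]. Kitamura et al. [13] exhibit suboptimal local minima for robust MDPs with two transition kernels. To our knowledge, no earlier work quantifies the loss at Pareto-stationary policies as a function of the discount factors.

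For a single objective, Wang et al. [14] show that mismatched state weights preserve global convergence of tabular policy gradient, and they bound the mismatch in $\ell_1$ under mixing assumptions. Our Lemma 1 is entrywise and needs no mixing. It is related to the extremality of the Erlang law among phase-type distributions [15], which also suggests the delay line in our construction. The condition in Definition 3 is a form of equilibrium for time-inconsistent control, where fixed-point existence proofs are standard [16].

## III. MORL Problem Formulation

**1) Multi-Objective Markov Decision Process (MOMDP):** There are $n$ states, finitely many actions, a kernel $P$, and $M\ge2$ rewards $r_i(s,a)\in[0,1]$ with discounts $\gamma_i\in(0,1)$. The initial distribution satisfies $\mu(s)\ge m$ for all $s$, where $0\le m\le1/n$. Write
$$H_i=\frac1{1-\gamma_i},\qquad H=\min_iH_i,\qquad \Delta=\max_iH_i-H,\qquad \delta=\frac{\Delta}{H+\Delta}.$$
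As in [2], we impose ergodicity.

**Assumption 1.** Every stationary policy induces an irreducible and aperiodic chain.

The normalized return of a possibly history-dependent policy $\sigma$ is
$$J_i(\sigma)=H_i^{-1}\,\mathbb E_\sigma\sum_{t\ge0}\gamma_i^tr_i(s_t,a_t)\in[0,1].$$
Normalization does not affect Pareto optimality or stationarity. For a stationary policy $\pi$, let $v_i(s)$ be its normalized return from $s$, and put
$$q_i(s,a)=\frac{r_i(s,a)}{H_i}+\gamma_i(Pv_i)(s,a),\qquad D_i(s)=\sum_{t\ge0}\gamma_i^t\Pr\nolimits_\pi(s_t=s)>0 .$$

**2) Pareto Solution Concepts:** For stationary $\pi'$ with visitation measures $D'_i$, the performance-difference identity [3] reads
$$J_i(\pi')-J_i(\pi)=\sum_{s,a}D'_i(s)\pi'(a|s)\big(q_i(s,a)-v_i(s)\big).\tag{1}$$
By (1) and the minimax theorem, $\pi$ has no feasible common ascent direction exactly when it satisfies the following definition.

**Definition 1 (Pareto-Stationary Policy).** A stationary policy $\pi$ is Pareto-stationary if some probability vector $\lambda$ satisfies
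$$\sum_i\lambda_iD_i(s)\big(q_i(s,a)-v_i(s)\big)\le0\quad\text{for all }s,a.\tag{2}$$

For tabular softmax policies, $\partial J_i/\partial\theta_{s,a}=D_i(s)\pi(a|s)(q_i(s,a)-v_i(s))$. In that case (2) is equivalent to the condition $\nabla_\theta J\,\lambda=0$ used in [2].

**Definition 2 (Pareto Gap).** Let $\operatorname{gap}(\pi)=\sup_\sigma\min_i\,(J_i(\sigma)-J_i(\pi))$. Let $\Gamma$ be the supremum of $\operatorname{gap}(\pi)$ over all Pareto-stationary policies of all MOMDPs that satisfy Assumption 1 and have the given $n$, $m$ and $\gamma_1,\dots,\gamma_M$.

## IV. The Distance Between the Two Fronts: Theoretical Results

### A. Preliminaries

The state space and the initial distribution enter only through
$$\Lambda=1+n\big(1-m^{1/n}\big).$$
We have $\Lambda\sim\ln n$ for $m=1/n$, and $\Lambda=n+1$ for $m=0$. In general $1+(1-e^{-1})\ln n\le\Lambda\le1+\ln(1/m)$.

For $u\in[0,1]$ write $u^\flat=\min\{u,1-u\}$. For $b\ge0$, set $\hat u_b=\min\{\frac12,\frac1{1+b}\}$ and
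$$F_b(u)=\begin{cases}(1+b)\,\hat u_b\,(u/\hat u_b)^{1/(1+b)},&u\le\hat u_b,\\[2pt]1-\frac{1-b}{2}(2-2u)^{1/(1-b)},&u>\hat u_b,\ b<1,\\[2pt]1,&u>\hat u_b,\ b\ge1.\end{cases}$$
The function $F_b$ is concave and nondecreasing. Its slope is at least $1$ to the left of $\hat u_b$ and at most $1$ to the right. Hence
$$G(b):=\max_u\,(F_b(u)-u)=b\,\hat u_b=\min\Big\{\frac b2,\frac b{1+b}\Big\}.$$

### B. The Exact Worst-Case Gap

Our first result holds for all parameter values.

**Theorem 1.** *Under Assumption 1, let*
$$K=\Big(1+\frac{\Delta}{H-1}\Big)^{\Lambda/2},\qquad b=H(K-1).$$
*For every Pareto-stationary $\pi$ there is a probability vector $w$ such that every policy $\sigma$ satisfies*
$$w^\top J(\sigma)\le F_b\big(w^\top J(\pi)\big)+\delta .$$
*In particular, $\Gamma\le G(b)+\delta$.*

For $\Delta=0$ this recovers the zero gap of the common-discount case. The bound also applies to the approximate solutions considered in [1], [2].

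**Corollary 1.** *Let $m>0$, and let $\pi$ be a tabular softmax policy with smallest action probability $\pi_{\min}$. If $\|\nabla_\theta J\,\lambda\|_2^2\le\epsilon$ for a probability vector $\lambda$, then*
$$\operatorname{gap}(\pi)\le G(b)+\delta+\frac{(H+b)\sqrt\epsilon}{m\,\pi_{\min}}.$$

Our main result shows that both conclusions of Theorem 1 are asymptotically exact.

**Theorem 2.** *Let $\min\{n,H\}\to\infty$.*

1. *Uniformly in $m\in[0,1/n]$, $\Delta>0$, $M\ge2$ and the intermediate discount factors,*
$$\Gamma=(1+o(1))\,G(\Lambda\Delta/2).$$
2. *Suppose $\Lambda\Delta/2\to\beta\in(0,\infty)$, so that $b\to\beta$ and $\delta\to0$. For each $u\in(0,1)$ there are instances with a Pareto-stationary $\pi$ and a policy $\sigma$ such that, for all $i$,*
$$J_i(\pi)\le u+o(1),\qquad J_i(\sigma)\ge F_\beta(u)-o(1).$$
3. *The instances in 1) and 2) can have two actions, positive transition probabilities, and a deterministic stationary $\sigma$. Moreover, $\pi$ can be chosen to be either*
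   - *(a) a deterministic local minimizer of the WC objective $\max_ip_i(1-J_i)$ over stationary policies, for some $p$ with positive entries; or*
   - *(b) a tabular softmax policy.*

Theorem 2 has three consequences.

- For large $n$ and $H$, every Pareto-stationary policy is nearly optimal in every instance if and only if $\Lambda\Delta\to0$. This means $\Delta\ll1/\ln n$ for a uniform start, and $\Delta\ll1/n$ for an arbitrary start.
- For fixed $\beta>0$ there is no constant-factor guarantee. Where return $y$ is achievable in all objectives, a Pareto-stationary policy may earn only order $y^{1+\beta}$.
- Neither WC scalarization nor a test for local optimality removes the bad policies.

### C. Sharing One Visitation Measure

The loss comes from the dependence of $D_i(s)$ on $i$ in (2). We now remove this dependence, while each objective keeps its own discount factor in $q_i$ and $v_i$.

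**Definition 3 (Shared-Measure Stationarity).** A stationary policy is shared-measure stationary if some probability vector $w$ satisfies $\sum_iw_i(q_i(s,a)-v_i(s))\le0$ for all $s,a$.

**Theorem 3.** *In every MOMDP:*

1. *Every shared-measure stationary policy has gap at most $\delta$.*
2. *For every policy $\sigma$, some shared-measure stationary $\pi$ has $J_i(\pi)\ge J_i(\sigma)-\delta$ for all $i$.*

*For any two discount factors, there is a one-state, two-objective MOMDP in which neither statement holds with a number below $\delta/8$ in place of $\delta$.*

When $\Lambda\Delta\le2$, the worst-case gap thus improves by a factor of order $\Lambda H$.

This bears directly on MOCHA. Algorithm 1 of [2] uses one trajectory for all objectives. Suppose its critic is exact, its policy is tabular softmax, and its states follow the chain's invariant distribution $\nu$. Its mean update direction then has entries
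$$\nu(s)\pi(a|s)\sum_ip_i\lambda_iH_i\big(q_i(s,a)-v_i(s)\big).$$
For positive $p$, the zeros of this direction satisfy Definition 3. They therefore have a much better worst-case guarantee than the Pareto-stationary policies that the method is designed to find. Correcting the state weights to obtain unbiased gradients would give up this guarantee. We make no claim here about convergence of the iterates.

## V. Proofs

### A. Upper Bounds

**Lemma 1 (Sensitivity to the Horizon).** *Fix a Markov chain $P$ on $n$ states and $\mu\ge m$. Put $x=\gamma/(1-\gamma)$ and $d_x=(1-\gamma)\mu(I-\gamma P)^{-1}$. At every state $s$ reachable from $\mu$,*
$$-1\le\frac{\partial\ln d_x(s)}{\partial\ln x}\le\Lambda-1.$$

*Proof.* Write $d=d_x=\mu R$, where $R=(I+x(I-P))^{-1}$ is a stochastic matrix. Since $x\,\partial_xR=R^2-R$, the derivative equals $E-1$, with
$$E=\sum_y\frac{d(y)R(y,s)}{d(s)}\ge0.$$
Let $T_s\ge0$ be the hitting time of $s$. Put $h(y)=\mathbb E_y\gamma^{T_s}$ and $\bar h=\sum_y\mu(y)h(y)$, so $\bar h\ge m$ and $\bar h>0$. The strong Markov property gives $R(y,s)=h(y)R(s,s)$. Hence $E=\sum_yd(y)h(y)/\bar h$.

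Order the states so that $h(y_1)\ge\dots\ge h(y_n)$. Let $S_j=\sum_{k\le j}d(y_k)$, with $S_0=0$. If $T$ is the hitting time of $\{y_1,\dots,y_j\}$, then
$$S_j\le\mathbb E_\mu\gamma^T,\qquad \bar h\ge h(y_j)\,\mathbb E_\mu\gamma^T.$$
Together with $h\le1$, this gives $h(y_j)/\bar h\le1/Z_j$, where $Z_j=\max\{S_j,\bar h\}$.

Now $S_j=Z_j+\min\{S_j,\bar h\}-\bar h$, and the increments of $\min\{S_j,\bar h\}$ sum to $\bar h$. Therefore
$$E\le\sum_{j=1}^n\frac{S_j-S_{j-1}}{Z_j}\le1+\sum_{j=1}^n\Big(1-\frac{Z_{j-1}}{Z_j}\Big)\le1+n\big(1-\bar h^{1/n}\big)\le\Lambda.$$
The third inequality is AM–GM, using $Z_0/Z_n=\bar h$. ∎

**Lemma 2 (One-Step Profit).** *Suppose that for all $s,a$ the left side of (2) is at most $\varepsilon_0\sum_i\lambda_iD_i(s)$, where $\varepsilon_0\ge0$. Then there is a probability vector $w$ such that $U=\sum_iw_iv_i$ satisfies*
$$\sum_iw_iq_i(s,a)\le U(s)+\frac{b\,U(s)^\flat+\varepsilon}{H}\quad\text{for all }s,a,\tag{3}$$
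*with $b$ as in Theorem 1 and $\varepsilon=(H+b)\varepsilon_0$.*

*Proof.* Put $x_i=H_i-1$, so that $D_i=H_id_{x_i}$. By Lemma 1, $\ln\big(d_x(s)/x^{\Lambda/2-1}\big)$ is $\Lambda/2$-Lipschitz in $\ln x$. Choose $w_i\propto\lambda_iH_ix_i^{\Lambda/2-1}$. Then
$$\lambda_iD_i(s)=c(s)\,w_i\,\omega_i(s),\qquad c(s)>0,\quad\omega_i(s)\in[1,K].$$

Fix $(s,a)$. Let $\bar q=\sum_iw_iq_i$, $A_+=\sum_iw_i(q_i-v_i)_+$ and $A_-=\sum_iw_i(v_i-q_i)_+$. The hypothesis gives $A_+\le KA_-+K\varepsilon_0$, so
$$\bar q-U=A_+-A_-\le(K-1)A_-+K\varepsilon_0.$$
If $\bar q\le U$, then (3) is immediate. Otherwise, since all values lie in $[0,1]$, we have $A_-\le\min\{U,1-\bar q\}\le U^\flat$. ∎

**Lemma 3 (Comparison).** *Suppose (3) holds for some $w$ and some $b,\varepsilon\ge0$. Then every policy $\sigma$ satisfies*
$$w^\top J(\sigma)\le w^\top J(\pi)+G(b)+\delta+\varepsilon.$$
*If $\varepsilon=0$, then also $w^\top J(\sigma)\le F_b(w^\top J(\pi))+\delta$.*

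*Proof.* Take $\Phi(u)=\min\{1,u+G(b)\}$ for the first claim and $\Phi=F_b$ for the second. Both are concave. We claim that at each $u$ there is a supergradient $\Phi'(u)\ge0$ with
$$r+\Phi'(u)\,(u+bu^\flat-r)\le\Phi(u)\quad\text{for all }r\in[0,1],\tag{4}$$
except possibly at $u=0$ when $\Phi=F_b$.

For the first function, use slope $0$ if $u+G(b)\ge1$. Otherwise use slope $1$ and note that $bu^\flat\le G(b)$. For $F_b$, use the left derivative and check the three pieces.

- On $(0,\hat u_b]$ the slope is at least $1$, so the worst $r$ is $0$. There $(1+b)uF_b'(u)=F_b(u)$.
- On the second piece the slope is at most $1$, so the worst $r$ is $1$. There $(1-b)(1-u)F_b'(u)=1-F_b(u)$.
- On the third piece the slope is $0$ and $F_b=1$.

Let $\gamma=1-1/H$ and $\tilde r=\sum_iw_i(H/H_i)r_i\in[0,1]$. Since $\gamma_i\ge\gamma$ and $v_i\ge0$, (3) implies
$$\gamma\,(PU-U)\le(U+bU^\flat-\tilde r+\varepsilon)/H.$$
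Concavity gives $P\Phi(U)\le\Phi(U)+\Phi'(U)(PU-U)$. Combining these with (4), for all $s,a$,
$$\tilde r/H+\gamma\,P\Phi(U)\le\Phi(U)+\varepsilon/H.$$
Here we used that $\Phi'\le1$ in the first claim and $\varepsilon=0$ in the second. In the exceptional case $U(s)=0$, $\varepsilon=0$, we have $\tilde r=PU=0$, so the inequality still holds.

Iterating along $\sigma$ and applying Jensen's inequality gives
$$H^{-1}\,\mathbb E_\sigma\sum_t\gamma^t\tilde r(s_t,a_t)\le\Phi(w^\top J(\pi))+\varepsilon.$$
Since $\sum_t(\gamma_i^t-\gamma^t)=H_i-H\le\delta H_i$, the left side is at least $w^\top J(\sigma)-\delta$. ∎

*Proof of Theorem 1 and Corollary 1.* Combine Lemmas 2 and 3, and bound the minimum over objectives by the $w$-average. Take $\varepsilon_0=0$ for the theorem. For the corollary take $\varepsilon_0=\sqrt\epsilon/(m\pi_{\min})$, which is valid because $D_i(s)\ge m$. ∎

*Proof of the upper bound in Theorem 2.* Put $\beta=\Lambda\Delta/2$. From $K\le e^{\beta/(H-1)}$ and $1/(e^y-1)\ge1/y-1$ we obtain
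$$\frac1b\ge\frac1\beta-\frac{1+1/\beta}{H}\ge\frac1\beta-\frac1{HG(\beta)}.$$
The function $1/G(b)=1/b+\max\{1,1/b\}$ is increasing and 2-Lipschitz in $1/b$. Hence $G(b)\le G(\beta)/(1-2/H)$.

If $\beta\le\sqrt H$, then $\delta\le2\beta/(\Lambda H)\le4G(\beta)/\sqrt H$, and Theorem 1 gives the bound. If $\beta>\sqrt H$, then $\Gamma\le1\le(1+H^{-1/2})G(\beta)$. ∎

### B. Lower Bounds

Consider any sequence of parameters with $n,H\to\infty$, and put $\beta=\Lambda\Delta/2$. By passing to a subsequence, we may assume that $\beta$ converges in $[0,\infty]$. We may also assume $m>0$, since $m=0$ can be replaced by a positive value that changes $\Lambda$ by $o(1)$. Label the objectives so that $H_1=H$ and $H_2=H+\Delta$. Write $\gamma=\gamma_1$, and note that $\gamma_2-\gamma_1=\delta/H$.

**Step 1) The Instance:** Fix a number $C$ of *levels*. Level $j$ has parameters $u_j\in(0,1)$, $\bar r_j\in[0,1]$ and $c_j\ge0$, with $c_C=0$. These are chosen in Step 4. Along the sequence, the $u_j^\flat$ stay bounded away from zero and the $c_j$ stay bounded.

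The two actions are *exit* and *continue*. Rewards not specified below are zero. There are four kinds of states.

- **Five absorbing states.** Four have rewards $(r_1,r_2)\in\{0,1\}^2$. The fifth, $\top$, has all rewards equal to $1$. To *cash out at* $y\in[0,1]^2$ is to move to the first four with a distribution whose mean reward is $y$.
- **Ladder states.** Level $j$ has an early state $e_j$ and a late state $\ell_j$, with
$$y(e_j)=(u_j+u_j^\flat,\ u_j-u_j^\flat),\qquad y(\ell_j)=(u_j-u_j^\flat,\ u_j+u_j^\flat).$$
At a ladder state $s$, exit pays $y(s)$ to objectives 1 and 2 and cashes out at $y(s)$. Continue pays $(\bar r_j,\bar r_j,1,\dots,1)$ and moves to the state of the opposite type, at level $j+1$ with probability $c_j/H$ and at level $j$ otherwise.
- **A delay line** of $N=\min\{n-2C-6,\lfloor k\Lambda\rfloor\}$ states, where $k=\min\{\Lambda,H\}^{1/2}$. Both actions advance with probability $\kappa$ and otherwise stay. The last state advances to a uniformly random $\ell_j$.
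- **Start states**, which are all remaining states. Both actions enter the head of the line with probability $1/\Lambda$. Otherwise, exit cashes out at a point $y^0$ and continue moves to $\ell_1$.

Give mass $m$ to each non-start state. Spread the remaining mass $f$ evenly over the start states, each of which then gets at least $m$. Since $m\le e^{1-\Lambda}$ and $\Lambda\to\infty$, we have $\Lambda^3m\to0$ and $f\to1$.

Let $\pi$ always exit and let $\sigma$ always continue. Assumption 1 is restored in Step 5.

**Step 2) The Exchange Rates:** The expected discount for crossing one stage of the line is $\rho_i=x_i\kappa/(1+x_i\kappa)$, where $x_i=H_i-1$. We choose $\kappa$ so that $\rho_1^N=\Lambda^3m$. This choice satisfies
$$N(1-\rho_1)\ge(1-o(1))\Lambda.\tag{5}$$

To see this, put $L=\ln(1/m)$ and $\varphi(N,L)=N(1-e^{-L/N})$. The function $\varphi$ is increasing in both arguments and homogeneous of degree one. Since $\Lambda\le1+L$,
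$$N(1-\rho_1)=\varphi(N,L-3\ln\Lambda)\ge(1-o(1))\varphi(N,L).$$
If $N=n-2C-6$, then $\varphi(N,L)\ge(N/n)(\Lambda-1)$. If $N=\lfloor k\Lambda\rfloor$, then $\varphi(N,L)\ge\varphi(N,\Lambda-1)\sim\Lambda$. This proves (5). It also gives $1-\rho_1\ge(1-o(1))/k>1/H$, so $\kappa\in(0,1)$ is a valid probability.

Under $\pi$, we have $D_i(s)=\mu(s)$ at early states and start states. At every late state,
$$D_i(\ell_j)=m+\frac mC\sum_{t=1}^N\rho_i^t+\frac{\gamma_if\rho_i^N}{C\Lambda}.$$
The total $D_i$-mass of the ladder is at most $1-f+1/\Lambda=o(1)$.

For $i=1$, the last term is asymptotic to $\Lambda^2m/C$, while the others total $O(\Lambda^{3/2}m)$. So the last term is a fraction $\alpha\to1$ of $D_1(\ell_j)$. Every term is nondecreasing in $\gamma_i$. With $\chi=\ln(D_2(\ell_j)/D_1(\ell_j))$, weighted AM–GM gives
$$e^\chi\ge1-\alpha+\alpha(\rho_2/\rho_1)^N\ge(\rho_2/\rho_1)^{\alpha N}.$$
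Also $\rho_1/\rho_2=1-(1-\rho_1)(1-x_1/x_2)$ and $1-x_1/x_2\ge\delta$. By (5), $\chi\ge(1-o(1))\Lambda\delta$.

Set $z=\tanh(\chi/4)$ and $\lambda=(\frac{1+z}2,\frac{1-z}2,0,\dots,0)$. Then $\lambda_1/\lambda_2=e^{\chi/2}$. Hence the normalized weights $\lambda_iD_i(s)$ of objectives 1 and 2 are $(\lambda_1,\lambda_2)$ at early and start states, and $(\lambda_2,\lambda_1)$ at late states.

The bound on $\chi$ gives $\delta=O(z)$, so $\delta=o(Hz)$. It also gives
$$2Hz\ge(1-o(1))\beta\ \text{ if $\beta$ is bounded},\qquad Hz\to\infty\ \text{ if }\beta\to\infty.\tag{6}$$
For the second statement, use $H\Lambda\delta\ge\frac12\min\{\Lambda H,\Lambda\Delta\}$.

**Step 3) Stationarity:** At a level-$j$ state $s$ with normalized weights $\omega$, we have $v_i(s)=y_i(s)$ for $i=1,2$, and $\omega^\top y(s)=u_j+zu_j^\flat$. A state $s'$ of the opposite type at level $j'$ has $\omega^\top y(s')=u_{j'}-zu_{j'}^\flat$. Replacing $\gamma_2$ by $\gamma$ changes $q_2(s,\mathrm{continue})$, with $v_2$ held fixed, by at most $\delta/H$. Therefore
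$$H\sum_i\omega_i\big(q_i(s,\mathrm{continue})-v_i(s)\big)\le\bar r_j-u_j+\gamma c_j(u_{j+1}-u_j)-(2-o(1))Hz\,u_j^\flat.\tag{7}$$
Step 4 makes this negative.

For the start states, put $B_i=\gamma_i(1-1/\Lambda)f$, which tends to $1$. Write $j(s)$ for the level of a ladder state. Define $y^0$ by
$$B_i(y_i^0-u_1)=-\sum_{s\text{ in ladder}}D_i(s)\big(y_i(s)-u_{j(s)}\big),\qquad i=1,2.$$
Then $y_i^0=u_1+o(1)$, so $y^0\in[0,1]^2$ eventually.

At a start state, the left side of (2) for continue is a positive multiple of
$$\sum_{i=1}^2\lambda_iB_i\big(y_i(\ell_1)-y_i^0\big)=u_1^\flat(\lambda_2B_2-\lambda_1B_1)+z\sum_{s\text{ in ladder}}u_{j(s)}^\flat\sum_i\lambda_iD_i(s).$$
The last term is $o(z)$. Moreover,
$$\lambda_2\gamma_2-\lambda_1\gamma_1=-\frac{z(\gamma_1+\gamma_2)}2+\frac{\delta}{2H}=-(1-o(1))z.$$
So the expression is eventually negative. At the remaining states the two actions coincide, and (2) holds with equality.

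**Step 4) The Returns:** Let $W_{i,j}$ be the normalized value of $\sigma$ from level $j$. Let $a_i=O(m)$ be the contribution of the initial mass on absorbing states. By the choice of $y^0$, for $i=1,2$,
$$\begin{aligned}J_i(\pi)&=a_i+B_iu_1+\sum_{s\text{ in ladder}}D_i(s)\,u_{j(s)},\\ J_i(\sigma)&=a_i+B_iW_{i,1}+\sum_{s\text{ in ladder}}D_i(s)\,W_{i,j(s)}.\end{aligned}\tag{8}$$
For $i\ge3$ we have $J_i(\pi)=o(1)$ and $J_i(\sigma)=1-o(1)$, so these objectives satisfy all the claims.

*Part 1.* Fix $\xi\in(0,1/2)$ and use one level, so that $W_{i,1}=\bar r_1$. By (8), objectives 1 and 2 each gain at least $B_i(\bar r_1-u_1)$ whenever $\bar r_1\ge u_1$.

- If $\beta$ is bounded, take $b'=(1-\xi)\beta$, $u_1=\hat u_{b'}$ and $\bar r_1=(1+b')u_1$. Then $\bar r_1-u_1=b'u_1^\flat$, so (7) is eventually negative by (6). The gain is at least $(1-o(1))G(b')\ge(1-\xi-o(1))G(\beta)$.
- If $\beta\to\infty$, take $u_1=\xi$ and $\bar r_1=1$. Again (7) is eventually negative by (6), and the gain is at least $1-\xi-o(1)$.

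Since $\xi$ and the sequence were arbitrary, this gives the uniform lower bound.

*Part 2.* Now let $\beta$ denote the limit, and fix $b'\in(0,\beta)$. By (6) and (7), $\pi$ is eventually Pareto-stationary whenever the fixed level parameters satisfy
$$\bar r_j-u_j+c_j(u_{j+1}-u_j)\le b'u_j^\flat\quad\text{for all }j.\tag{9}$$
For $i=1,2$, the Bellman equation of $\sigma$ is
$$(1+x_ic_j/H)\,W_{i,j}=\bar r_j+(x_ic_j/H)\,W_{i,j+1}.$$
Since $x_i/H\to1$, we get $W_{i,j}\to W_j$, where $(1+c_j)W_j=\bar r_j+c_jW_{j+1}$. Take $u_1=u$. Then (8) gives $J_i(\pi)\to u$ and $J_i(\sigma)\to W_1$.

If $u=\hat u_{b'}$, or if $u>\hat u_{b'}$ and $b'\ge1$, use one level with $\bar r_1=F_{b'}(u)$. This satisfies (9).

In the remaining two cases, let the last level have $u_C=\hat u_{b'}$ and $\bar r_C=(1+b')\hat u_{b'}$.

- If $u<\hat u_{b'}$, let $u_j$ grow geometrically with ratio $\varsigma=(\hat u_{b'}/u)^{1/(C-1)}$. For $j<C$ take $\bar r_j=0$ and $c_j=c=(1+b')/(\varsigma-1)$. Then (9) holds with equality, and $W_1=(1+1/c)^{1-C}\,\bar r_C$.
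- If $u>1/2$ and $b'<1$, let $1-u_j$ grow geometrically with ratio $\varsigma=(2-2u)^{-1/(C-1)}$. For $j<C$ take $\bar r_j=1$ and $c_j=c=(1-b')/(\varsigma-1)$. Then (9) holds with equality, and $1-W_1=(1+1/c)^{1-C}(1-b')/2$.

In both cases $W_1\to F_{b'}(u)$ as $C\to\infty$. Finally, $F_{b'}(u)\to F_\beta(u)$ as $b'\uparrow\beta$, and a diagonal argument gives Part 2.

**Step 5) Ergodicity, Local Optimality and Softmax:** Fix one instance constructed above. Call its ladder and start states *decision states*. At each of them, (2) is strict for continue.

Mix every transition with the uniform distribution, with weight $\zeta>0$. This makes all transition probabilities positive, so Assumption 1 holds. For small $\zeta$, the strict inequalities persist and the returns change arbitrarily little.

For (a), these inequalities also persist when $D_i$ is replaced by the visitation measure of a nearby policy $\pi'$. By (1), $\lambda^\top J(\pi')<\lambda^\top J(\pi)$ whenever such a $\pi'$ differs from $\pi$ at a decision state. Some objective is then strictly worse. Choose $p_i\propto1/(1-J_i(\pi))$, so that all terms of the WC objective are equal at $\pi$. The WC objective is then strictly larger at $\pi'$. Changes at the other states have no effect, so $\pi$ is a local minimizer.

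For (b), introduce a parameter $t_s\in[0,1]$ at each decision state. Before mixing with the uniform distribution, replace continue at $s$ by a convex combination: weight $1-t_s$ on the original action, and weight $t_s$ on an action that pays $1$ to all objectives and moves to $\top$. Let $\pi^\zeta$ continue with probability $\zeta$ at every state. Under $\pi^\zeta$, define
$$g_s(t)=\sum_i\lambda_iD_i(s)\big(q_i(s,\mathrm{continue})-q_i(s,\mathrm{exit})\big).$$

At $\zeta=0$ the policy never continues, so $g_s$ depends only on $t_s$. It is negative at $t_s=0$. It is positive at $t_s=1$, because continue then has value $1$, while the weighted value of exit is below $1$. By uniform continuity, these signs persist on the faces of the cube for small $\zeta>0$.

The Poincaré–Miranda theorem [17] states that a continuous map $g:[0,1]^d\to\mathbb R^d$ has a zero if $g_s\le0$ on $\{t_s=0\}$ and $g_s\ge0$ on $\{t_s=1\}$ for every $s$. At such a zero, $\pi^\zeta$ satisfies (2) with equality. It has full support, so it is a softmax policy.

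As $\zeta\to0$, $J(\pi^\zeta)\to J(\pi)$ uniformly in $t$. At $\zeta=0$, the modification can only increase the returns of $\sigma$, and these returns are also uniformly continuous in $(\zeta,t)$. The lower bounds are therefore preserved. This completes the proof of Theorem 2. ∎

### C. Proof of Theorem 3

Definition 3 is (3) with $b=\varepsilon=0$. Lemma 3, whose proof does not use Assumption 1, then gives
$$w^\top J(\sigma)\le w^\top J(\pi)+\delta\quad\text{for all }\sigma.\tag{10}$$
This proves statement 1.

For statement 2, fix $\sigma$. Map $(w,\pi)$ to the set of pairs $(w',\pi')$ such that

- $w'$ minimizes $w'^\top(J(\pi)-J(\sigma))$ over probability vectors, and
- $\pi'(\cdot|s)$ is supported on the maximizers of $\sum_iw_iq_i^\pi(s,\cdot)$, for every $s$.

This correspondence acts on a compact convex set, has a closed graph, and has nonempty convex values. By Kakutani's theorem it has a fixed point $(w,\pi)$. This $\pi$ satisfies Definition 3 with weights $w$. By (10),
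$$\min_i\,(J_i(\pi)-J_i(\sigma))=w^\top(J(\pi)-J(\sigma))\ge-\delta.$$

For sharpness, take $\gamma_1<\gamma_2$ and one state with two actions, paying $(1,0)$ and $(0,1)$. Stationary policies have returns $(y,1-y)$ with $y\in[0,1]$. All of them satisfy Definition 3 with $w_i\propto H_i$.

Playing the first action $T$ times and the second thereafter yields $(1-\gamma_1^T,\gamma_2^T)$. Average over $T\ge1$ with weights $(1-\gamma_2)\gamma_2^{T-1}$. This shows that some $T$ satisfies
$$\gamma_2^T-\gamma_1^T\ge\frac{\gamma_2-\gamma_1}{(1+\gamma_2)(1-\gamma_1\gamma_2)}\ge\frac\delta4.$$
Against this policy, every stationary policy loses at least $\delta/8$ in some objective. The one with $y=1-(\gamma_1^T+\gamma_2^T)/2$ loses at least $\delta/8$ in both. ∎

## VI. Conclusion

We determined the asymptotically exact worst-case distance from the Pareto-stationarity front to the Pareto front under objective-specific discounting. It depends on the absolute difference of the horizons, amplified by a factor between $\ln n$ and $n$, and it is attained at local WC optima. Sharing one visitation measure across objectives reduces the distance to the relative difference of the horizons and still covers the whole front. These results are worst-case statements about tabular policies. The corresponding law for chains that mix much faster than the horizon, or for restricted policy classes, remains open.

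## References

[1] T. Zhou, F. Hairi, H. Yang, J. Liu, T. Tong, F. Yang, M. Momma, and Y. Gao, "Finite-time convergence and sample complexity of actor-critic multi-objective reinforcement learning," *ICML*, 2024.

[2] F. Hairi et al., "Enabling Pareto-stationarity exploration in multi-objective reinforcement learning: A multi-objective weighted-Chebyshev actor-critic approach," arXiv:2507.21397, 2025.

[3] A. Agarwal, S. M. Kakade, J. D. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *JMLR*, 2021.

[4] J. Bhandari and D. Russo, "Global optimality guarantees for policy gradient methods," *Operations Research*, 2024.

[5] J.-A. Désidéri, "Multiple-gradient descent algorithm (MGDA) for multiobjective optimization," *Comptes Rendus Mathématique*, 2012.

[6] S. Qiu et al., "Traversing Pareto optimal policies: Provably efficient multi-objective reinforcement learning," arXiv:2407.17466, 2024.

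[7] S. Ganesh and V. Aggarwal, "Breaking the bias barrier in concave multi-objective reinforcement learning," arXiv:2603.08518, 2026.

[8] E. A. Feinberg and A. Shwartz, "Markov decision models with weighted discounted criteria," *Mathematics of Operations Research*, 19(1), 1994.

[9] K. Chatterjee, V. Forejt, and D. Wojtczak, "Multi-objective discounted reward verification in graphs and MDPs," *LPAR*, 2013.

[10] S. Pitis, "Consistent aggregation of objectives with diverse time preferences requires non-Markovian rewards," *NeurIPS*, 2023.

[11] S. Bahmani, S. Paul, S. Schewe, S. Tasdighi Kalat, and A. Trivedi, "Social welfare under heterogeneous time preferences," arXiv:2605.12251, 2026.

[12] E. Lehrer and A. Pauzner, "Repeated games with differential time preferences," *Econometrica*, 1999.

[13] T. Kitamura, A. Ghosh, A. Ayoub, T. D. Chu, and C. Szepesvári, "Revisiting subgradient dominance in robust MDPs: Counterexamples, hardness, and sufficient conditions," arXiv:2604.21177, 2026.

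[14] W. Wang, X. Zhou, J. He, and X. Duan, "Analysis of on-policy policy gradient methods under distribution mismatch," arXiv:2503.22244, 2025.

[15] C. A. O'Cinneide, "Phase-type distributions and majorization," *Annals of Applied Probability*, 1(2), 1991.

[16] E. Bayraktar, Y.-J. Huang, Z. Wang, and Z. Zhou, "Relaxed equilibria for time-inconsistent Markov decision processes," arXiv:2307.04227, 2023.

[17] W. Kulpa, "The Poincaré–Miranda theorem," *American Mathematical Monthly*, 104(6), 1997.
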